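# Testing for a Smooth Cluster Based on Affinities of Order $3\cdot 2^{d-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold clustering assumes that each cluster lies in a thin tube around a smooth $d$-dimensional surface. Locating such a surface to accuracy $\epsilon$ takes about $\epsilon^{-d/2}$ points. We show that checking the assumption takes polynomially fewer, and we determine how many. The task is to distinguish a distribution carried by a surface of controlled reach from one that puts mass $\alpha$ farther than $\epsilon$ from every surface in a larger class of the same kind. Order $\alpha^{-1}\epsilon^{-(d/2)(1-1/m)}$ points are necessary and sufficient, where $m=3\cdot2^{d-1}$. The optimal test uses $m$-way affinities, and the result gives the exact scale down to which the thickness of an arbitrarily sampled cluster can be measured. The lower bound persists when the null distribution is nearly uniform on a tube. For $C^r$ surfaces the same law holds, with $m$ the optimal finiteness number in Whitney's extension problem. For two close clusters, no finite order suffices in general.

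## 1 Introduction

Methods for manifold clustering often rely on affinities between more than two points. Spectral curvature clustering [6] uses $d+2$ points, the fewest that can fail to lie in a $d$-dimensional affine subspace. Arias-Castro, Chen and Lerman [2] localize this idea and use about $\log N$ points, where $N$ is the sample size. Their method separates smooth clusters at distance roughly $(\log N/N)^{2/d}$, provided that the thickness $\tau$ of the clusters, called the jitter, is at most of that order. They also estimate $\tau$ from multiway affinities, down to the same scale.

This leaves two questions. How small a departure from a smooth surface can be detected in a sample? And what order of affinity does this require?

The scale $N^{-2/d}$ is a natural guess for the first, since the surface cannot be located more accurately. We show that the answer is $N^{-\frac2d\cdot\frac m{m-1}}$, with $m=3\cdot2^{d-1}$. The same integer answers the second question.

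### 1.1 A Test Based on Multiway Affinities

Fix $1\le d<D$. Let $\mathcal S(\kappa)$ be the class of compact, connected, $d$-dimensional $C^2$ submanifolds of $\mathbb R^D$ without boundary that lie in the ball $B(0,\kappa)$ and have reach at least $1/\kappa$. Write $B(S,t)=\{z:\operatorname{dist}(z,S)\le t\}$. The smoothness index $r$ equals 2 until Section 3.1.

A *data set* is a finite family $Z$ of points $(u,y)\in\mathbb R^d\times\mathbb R$. A function $F\in C^r(\mathbb R^d)$ *fits $Z$ within $\sigma$* if $|F(u)-y|\le\sigma$ on $Z$. Let $\|\cdot\|$ be the supremum norm. Given a scale $s>0$ and a jitter level $\tau\ge0$, define
$$\|F\|_s=\max_{0\le j\le r}s^{j-r}\|\nabla^jF\|,$$
$$\Gamma(Z)=\inf\{M:\text{ some }F\text{ with }\|F\|_s\le M\text{ fits }Z\text{ within }M\tau\}.$$
Given a threshold $A$, the *affinity* of $Z$ is $\mathbf 1\{\Gamma(Z)\le A\}$.

Points of $\mathbb R^D$ are turned into data sets by means of coarse reference surfaces. Let $\rho$ be the constant of Lemma 1, let $\eta$ be a small constant, and set $s=\eta^{1/r}$. Fix a finite $\eta$-net of $\mathcal S(\kappa)$ for the Hausdorff distance, and call its elements *frames*.

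On each frame $S_0$, choose a maximal $\rho/2$-separated set $x_1,\dots,x_J$. Then $J\le J_0:=(1+4\kappa/\rho)^D$. *Chart $j$* is a system of orthonormal coordinates $(u,v)\in\mathbb R^d\times\mathbb R^{D-d}$, centered at $x_j$, in which the tangent space at $x_j$ is $\{v=0\}$. Put $Q^j_t=\{|u|<t,\ |v|<t\}$. Inside $Q^j_{6\rho}$, the frame is the graph of a function $\phi_j$. For $l\le D-d$, let $Z_{j,l}$ be the data set of residuals $(u,\,v_l-\phi_{j,l}(u))$ of the sample points in $Q^j_{3\rho}$.

> **Algorithm 1.**
>
> **Input:** points $z_1,\dots,z_N$, the jitter level $\tau$, the order $m$.
>
> **1:** Discard every frame $S_0$ for which some $z_i$ is outside $B(S_0,2\eta)$.
>
> **2:** Discard every frame for which some $Z_{j,l}$ has a subset of at most $m$ points with affinity zero.
>
> **3:** Reject if no frame is left.

### 1.2 Generative Model

The points are drawn independently from an unknown distribution $P$ on $\mathbb R^D$. We test
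$$H_0:\ P(B(S,\tau))=1\ \text{ for some }S\in\mathcal S(\kappa)$$
against
$$H_1:\ P(B(S,\epsilon))\le1-\alpha\ \text{ for every }S\in\mathcal S(\kappa').$$
The null hypothesis is the model of [2] for one cluster, without the assumption of uniform sampling. As in [10], we allow a constant gap between $\kappa$ and $\kappa'$, and between $\tau$ and $\epsilon$.

Let $N^*$ be the smallest sample size for which some test has both worst-case error probabilities at most $1/3$. The parameters $d,D,\kappa,\kappa'$ are fixed.

### 1.3 Performance in terms of Sample Size

#### 1.3.1 Performance of Methods that Fit the Surface

Without jitter, the minimax rate for estimating a $C^2$ surface in Hausdorff distance is $(\log N/N)^{2/d}$ [12, 14]. See [1] for smoother surfaces. Fitting to accuracy $\epsilon$ thus takes about $\epsilon^{-d/2}$ points.

Narayanan and Mitter [16] and Fefferman, Mitter and Narayanan [10] test the manifold hypothesis by estimating the best mean squared error. At squared error $\epsilon^2$, the test in [10] uses about $\epsilon^{-d-4}$ points. It covers a wider null hypothesis than ours, and its sample size does not depend on $D$.

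#### 1.3.2 Performance of the Multiway Test

Our main result is
$$N^*\asymp\alpha^{-1}\epsilon^{-\frac d2\left(1-\frac1m\right)},\qquad m=3\cdot2^{d-1}.\tag{1}$$
The lower bound applies to all tests. For fixed $\alpha$, the first cases are as follows.

| $d$ | $m$ | points to fit | points to test | resolution with $N$ points |
|---|---|---|---|---|
| 1 | 3 | $\epsilon^{-1/2}$ | $\epsilon^{-1/3}$ | $N^{-3}$ |
| 2 | 6 | $\epsilon^{-1}$ | $\epsilon^{-5/6}$ | $N^{-6/5}$ |
| 3 | 12 | $\epsilon^{-3/2}$ | $\epsilon^{-11/8}$ | $N^{-8/11}$ |

#### 1.3.3 Other Work

The number $3\cdot2^{d-1}$ comes from Whitney's extension problem. Shvartsman [18] and Brudnyi and Shvartsman [5] proved that it is the smallest size of subsets that control $C^{1,1}$ interpolation. Fefferman [8] proved that such a finiteness number exists for every degree of smoothness. We adapt the argument of [5, 18] to allow jitter without increasing the number.

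Three other ideas are borrowed. Enumerating coarse surfaces and patching local fits comes from [10]. Finding many disjoint violations and applying the birthday paradox is familiar in property testing [4, 11, 13]. So are lower bounds by moment matching [17].

The main new step is a converse. From any minimal obstruction to interpolation with $m$ points, we build priors on $H_0$ and $H_1$ that cannot be told apart until $m$ observations fall in one small cell (Lemmas 5 and 6). The finiteness number therefore limits every statistical test, including those that never exhibit an obstruction.

### 1.4 Computational Considerations

Fefferman and Klartag [9] compute $\Gamma(Z)$, within a factor $C_*=C_*(d,r)$, in $O(N\log N)$ real operations. In Step 2 one may instead discard a frame when the computed value for some whole $Z_{j,l}$ exceeds $C_*A_0$, with $A_0$ as in Appendix B.1. This keeps every frame with all $\Gamma(Z_{j,l})\le A_0$. It also discards every frame that Step 2 discards with $A=C_*^2A_0$, so the guarantees are unchanged.

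Counting an evaluation of a fixed frame as one operation, the test thus runs in time $O(N\log N)$. The number of frames is a very large constant, and we make no claim of practicality.

### 1.5 Content

Section 2 states the main theorem and treats the jitter level, nearly uniform sampling, and two clusters. Section 3 covers smoother surfaces and what remains open. The proofs are in the Appendix.

## 2 Theoretical Guarantees

In this section $m=3\cdot2^{d-1}$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $d$ and $D$.

**Theorem 1.** *There are constants $\kappa_1,C_1,\epsilon_1$, depending only on $d,D,\kappa$, such that the following holds.*

*(i) Let $\kappa'\ge\kappa_1$, $0<\epsilon\le\epsilon_1$, $0\le\tau\le\epsilon/C_1$ and $0<\alpha\le1$. With suitable constants $A$ and $\eta$, Algorithm 1 accepts every sample contained in $B(S,\tau)$ for some $S\in\mathcal S(\kappa)$. Under $H_1$, it rejects with probability at least $2/3$ when*
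$$N\ge C_1\,\alpha^{-1}\epsilon^{-\frac d2(1-\frac1m)}.$$

*(ii) For every $\kappa'\ge\kappa$ there is $c>0$ such that, for all $\alpha,\epsilon\in(0,c]$ and all $\tau\ge0$,*
$$N^*\ge c\,\alpha^{-1}\epsilon^{-\frac d2(1-\frac1m)}.$$
*Moreover, $H_1$ contains a distribution such that any $m-1$ points of its support lie on a surface in $\mathcal S(\kappa)$.*

Rejection is preserved when points are added. Multiplying $N$ by $k$ therefore reduces the error probability to $3^{-k}$.

The last assertion shows that the order cannot be lowered. A test that looks for $m-1$ points incompatible with $H_0$ fails at every sample size. In particular, for tests of this kind the usual order $d+2$ suffices only for curves.

### 2.1 The Jitter Level

Let $\tau(P)$ be the infimum of the $t$ such that $P(B(S,t))=1$ for some $S\in\mathcal S(\kappa)$. A sample cannot rule out a tiny amount of distant mass, so we also need a trimmed version. Let $\tau_\alpha(P)$ be the infimum of the $t$ such that $P(B(S,t))>1-\alpha$ for some $S\in\mathcal S(\kappa')$. Define
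$$\hat\tau=\inf_{S\in\mathcal S(\kappa)}\max_i\operatorname{dist}(z_i,S),\qquad \tau_N=N^{-\frac2d\cdot\frac m{m-1}}.$$

**Corollary 1.** *Fix $\kappa'\ge\kappa_1$ and a small enough $\alpha>0$. There is a constant $C$ such that, for every $P$ on $B(0,2\kappa)$, with probability at least $2/3$,*
$$\hat\tau\le\tau(P)\quad\text{and}\quad\tau_\alpha(P)\le C\max(\hat\tau,\tau_N).$$
*No estimator has this property with $\tau_N$ replaced by a sequence that is $o(\tau_N)$.*

If $P$ is uniform on $B(S,\tau)$, a comparison of tube volumes gives $\tau_\alpha(P)\asymp\tau$. For a single cluster, the range of jitter levels covered by [2, Prop. 2] is thus extended by a power of $N$.

### 2.2 When the Sampling is Nearly Uniform

The proof of Theorem 1(ii) uses discrete distributions. The exponent does not change if the null hypothesis is restricted to an arbitrarily small neighborhood of the uniform model of [2].

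**Theorem 2.** *Fix $\kappa'\ge\kappa$, $\Theta\ge1$ and $\zeta\in(0,1)$, and let $\tau=\epsilon/\Theta$. Restrict $H_0$ to distributions whose density with respect to the uniform distribution on $B(S,\tau)$ lies in $[1-\zeta,1+\zeta]$. There are $\alpha,c>0$ such that $N^*\ge c\,\epsilon^{-\frac d2(1-\frac1m)}$ for all $\epsilon\le c$.*

### 2.3 When There Are Two Clusters

For two close surfaces, the lower bound holds with any integer in place of $m$.

**Theorem 3.** *Let $d\ge2$ and $D\ge d+2$. For every $\kappa'\ge\kappa$ and every integer $k\ge2$, there are $\alpha,c>0$ such that, for $\delta\le c$, at least $c\,\delta^{-\frac d2(1-\frac1k)}$ points are needed to distinguish the following hypotheses:*

- *$P$ is supported on two surfaces in $\mathcal S(\kappa)$ at distance at least $\delta$ from each other;*
- *$P(B(S_1\cup S_2,\delta/10))\le1-\alpha$ for all $S_1,S_2\in\mathcal S(\kappa')$.*

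As $\alpha\to0$, the exponent approaches $d/2$, which is the exponent at which the method of [2] separates two uniformly sampled clusters. For one cluster, the saving in (1) does not depend on $\alpha$.

## 3 Extensions

### 3.1 When the Surfaces Are Smoother

For $r\ge3$, let $\mathcal S^r(\kappa)$ consist of the $C^r$ surfaces $S\in\mathcal S(\kappa)$ with the following property. For each $x\in S$, the function that represents $S$ as a graph over its tangent space at $x$ has derivatives of orders $3,\dots,r$ at $x$ bounded by $\kappa$.

For $r\ge2$, let
$$\Lambda(Z)=\inf\{\|\nabla^rF\|:\ F\text{ fits }Z\text{ exactly}\}.$$
The *finiteness number* $m(d,r)$ is the least $m$ for which there is a constant $C$ such that, for all data sets $Z$,
$$\Lambda(Z)\le C\max\{\Lambda(Z'):Z'\subset Z,\ \#Z'\le m\}.\tag{2}$$

It is known that $m(1,r)=r+1$, that $m(d,2)=3\cdot2^{d-1}$, and that $m(d,r)\le2^{\binom{d+r-1}{d}}$ [3, 5, 8, 19]. These results are usually stated for the full $C^{r-1,1}$ norm, which gives the same number. One direction is the proof of Lemma 4. For the other, rescale the data by $(u,y)\mapsto(hu,h^ry)$ and let $h\to0$.

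**Theorem 4.** *Let $r\ge3$ and $\tau=0$. Theorem 1 holds for the classes $\mathcal S^r$, with $m=m(d,r)$, with $d/r$ in place of $d/2$, and with constants that also depend on $r$. In particular,*
$$N^*\asymp\alpha^{-1}\epsilon^{-\frac dr\left(1-\frac1{m(d,r)}\right)}.$$

Finding the statistical exponent is therefore equivalent to finding the optimal finiteness number.

### 3.2 Other Extensions

Connectedness enters the proofs only as a property preserved by diffeomorphisms. Theorems 1 and 4 thus also hold for unions of at most $K$ surfaces, provided the union has reach at least $1/\kappa$.

We do not treat a growing ambient dimension, or outliers under $H_0$. Nor do we treat the case where the alternative is also required to be regularly sampled, which may be easier.

## Appendix A: Preliminaries

We treat all $r\ge2$ together and write $\mathcal S$ for $\mathcal S^r$. The letter $C$ denotes constants that may change from line to line.

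### A.1 Some Geometrical Results

**Lemma 1.** *For each $\kappa$ there are $\rho\in(0,1)$ and $C_0$ such that the following holds for every $S\in\mathcal S(\kappa)$, in any orthonormal affine coordinates $(u,v)$, with $Q_t=\{|u|<t,|v|<t\}$.*

*(a) Suppose that some $x\in S$ has $|x|\le\rho/100$, and that the tangent space at $x$ makes an angle at most $1/100$ with $\{v=0\}$. Then $S\cap Q_{6\rho}$ is the graph over $\{|u|<6\rho\}$ of a function $\phi$ with $|\phi|\le\rho/2$ and $|\nabla\phi|\le1/20$. This function extends to $\mathbb R^d$ with $\|\nabla^j\phi\|\le C_0$ for $j\le r$.*

*(b) Let $p_0,\dots,p_d\in\mathbb R^d$ be affinely independent. There is $\lambda>0$, depending only on these points and $\kappa$, such that the hypothesis of (a) holds whenever $0<t\le\lambda$ and $S$ passes within $\lambda t$ of each $(tp_i,0)$.*

*(c) If $\Phi$ is a $C^r$ diffeomorphism of $\mathbb R^D$ with $\|\Phi-\mathrm{id}\|\le1$, $\|\nabla\Phi-I\|\le1/2$ and $\|\nabla^j\Phi\|\le M$ for $2\le j\le r$, then $\Phi(S)\in\mathcal S(\tilde\kappa)$, where $\tilde\kappa$ depends only on $\kappa,M,r,D$.*

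These facts are standard. Part (a) is [10, Claim 1] combined with the inverse function theorem. Part (c) is [7, Th. 4.19] combined with the chain rule. For (b), let $x_i\in S$ be the nearby points and let $T$ be the linear tangent space at $x_0$. By [7, Th. 4.18], $\operatorname{dist}(x_i-x_0,T)\le\kappa|x_i-x_0|^2/2$. Hence each $(p_i-p_0,0)$ is within $C\lambda$ of $T$.

In the situation of (a), if $z=(u,v)\in Q_{5\rho}$ and $\operatorname{dist}(z,S)<\rho$, then the nearest point of $S$ lies on the graph. Therefore
$$|v-\phi(u)|\le2\operatorname{dist}(z,S).\tag{3}$$

Next we patch local fits into one surface.

**Lemma 2.** *For each $M$ there is $\kappa_1$ such that the following holds for small enough $\eta$. Let $S_0$ be a frame, and let $f_1,\dots,f_J:\mathbb R^d\to\mathbb R^{D-d}$ have coordinates with $\|\cdot\|_s\le M$. Let $t<2^{-J_0}\rho$. Then some $S\in\mathcal S(\kappa_1)$ passes within $2^{J_0}t$ of every $z\in B(S_0,2\eta)$ that satisfies*
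$$|v-\phi_j(u)-f_j(u)|\le t\quad\text{in each chart }j\text{ with }z\in Q^j_{3\rho}.$$

*Proof.* Call a map *small* if its $C^1$ norm is at most $Cs$ and its $C^r$ norm is at most $C$, with $C$ independent of $\eta$. The $f_j$ are small. We construct surfaces $S_j=\Psi_j(S_0)$ with $\Psi_j-\mathrm{id}$ small, starting from $\Psi_0=\mathrm{id}$.

By the inverse function theorem, for small $\eta$, the set $S_{j-1}\cap Q^j_{5\rho}$ is the graph of $\phi_j+g_j$ with $g_j$ small. Let $\chi$ be a cutoff with values in $[0,1]$, equal to 1 on $Q^j_\rho$ and supported in $Q^j_{2\rho}$. Put
$$\Phi_j(u,v)=\big(u,\ v+\chi(u,v)(f_j-g_j)(u)\big),\qquad\Psi_j=\Phi_j\circ\Psi_{j-1}.$$
There are at most $J_0$ steps, so the constants stay bounded. Lemma 1(c) then applies to $S=S_J$.

A point $z$ as in the statement lies in some $Q^j_\rho$, and then $\operatorname{dist}(z,S_j)\le t$. It remains to show that each later step at most doubles the bound. Suppose $\operatorname{dist}(z,S_{k-1})\le t'$, where $t\le t'<\rho$.

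If $z\notin Q^k_{3\rho}$, its nearest point on $S_{k-1}$ is fixed by $\Phi_k$. Otherwise, as in (3), $z$ is at vertical distance at most $2t'$ from the graph of $\phi_k+g_k$. It is also at vertical distance at most $t$ from the graph of $\phi_k+f_k$. A convex combination of these two graph points lies on $S_k$. In both cases $\operatorname{dist}(z,S_k)\le2t'$. ∎

### A.2 The Finiteness Principle with Jitter

The following lemma and its proof are due to Shvartsman; see [5, 18]. We include the proof because the exact count matters. A *selection* of a family of sets $H_p$ is a map $g$ with $g(p)\in H_p$.

**Lemma 3.** *Consider a finite connected graph with positive edge lengths and path metric $\varrho$. Attach to each vertex $p$ an affine subspace $H_p\subset\mathbb R^d$ of dimension $k$. Suppose that the set of endpoints of any $2^k$ or fewer edges admits a 1-Lipschitz selection. Then there is a $C(d)$-Lipschitz selection on all the vertices.*

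*Proof.* It suffices to check the Lipschitz bound along edges, so the case $k=0$ is clear. Let $k\ge1$ and argue by induction.

For an ordered edge $e=(p,q)$, diagonalize the squared distance to $H_q$ on $H_p$:
$$\operatorname{dist}(a,H_q)^2=b_e^2+\sum_{i=1}^k\sin^2\theta_{e,i}\,\langle a-a_e,v_{e,i}\rangle^2,\qquad a\in H_p.\tag{4}$$
Here $a_e\in H_p$, the $v_{e,i}$ are orthonormal and parallel to $H_p$, and the $\theta_{e,i}$ are the principal angles. The hypothesis gives $0\le b_e\le\varrho(p,q)$.

For each $x=(e,i)$ with $\theta_{e,i}>0$, define
$$p_x=p,\qquad t_x=\varrho(p,q)/\sin\theta_{e,i},\qquad H'_x=\{a\in H_p:\langle a-a_e,v_{e,i}\rangle=0\}.$$
Form the complete graph on these $x$, with the metric $t_x+\varrho(p_x,p_{x'})+t_{x'}$ for $x\ne x'$. Any $2^{k-1}$ of its edges involve at most $2^k$ edges of the original graph. Take a 1-Lipschitz selection on the endpoints of the latter. By (4), its value at $p_x$ is within $t_x$ of $H'_x$. Projecting onto $H'_x$ thus gives a 1-Lipschitz selection for the new metric. By induction, the whole family $H'_x$ has a $C'$-Lipschitz selection $g'$.

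Define $G$ coordinatewise by
$$G_l(p)=\min_x\{g'_l(x)+C'(t_x+\varrho(p_x,p))\},$$
with $G=0$ if there is no $x$. Then $G$ is $C$-Lipschitz and $|G(p_x)-g'(x)|\le Ct_x$. Let $\Pi_p$ be the orthogonal projection onto $H_p$, and put $g(p)=\Pi_pG(p)$.

Fix $e=(p,q)$. For each $x=(e,i)$ we have $g'(x)\in H_p$, so
$$|g(p)-g'(x)|\le Ct_x,\qquad|G(p)-g(p)|\le Ct_x.$$
The first inequality and (4) give $|g(p)-\Pi_qg(p)|\le C\varrho(p,q)$. The vector $G(p)-g(p)$ is orthogonal to $H_p$, and $\dim H_p=\dim H_q$. The second inequality therefore gives
$$|\Pi_qg(p)-\Pi_qG(p)|\le\max_i\sin\theta_{e,i}\cdot|G(p)-g(p)|\le C\varrho(p,q).$$
Finally, $|\Pi_qG(p)-g(q)|\le|G(p)-G(q)|\le C\varrho(p,q)$. Adding the three bounds finishes the proof. ∎

**Proposition 1.** *Let $\sigma\ge0$. Suppose that every subset of $Z$ with at most $3\cdot2^{d-1}$ points is fitted within $\sigma$ by a function with $\|\nabla^2F\|\le1$. Then $Z$ is fitted within $C\sigma$ by a function with $\|\nabla^2F\|\le C$, where $C=C(d)$.*

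*Proof.* Points with the same abscissa have ordinates within $2\sigma$. We may thus assume that the abscissae are distinct, and that there are at least two. For a pair $p=\{u,u'\}$ of abscissae, put
$$|p|=|u-u'|,\qquad w(p)=|p|+\sigma/|p|,$$
$$H_p=\{g\in\mathbb R^d:\langle g,u-u'\rangle=y(u)-y(u')\}.$$
Join two pairs that share a point by an edge of length $w(p)+w(q)$. A path is at least as long as the sum of $w$ over its vertices. Hence, for $p\ne q$,
$$\varrho(p,q)\ge\max\{\operatorname{diam}(p\cup q),\ w(p)+w(q)\}.$$

Any $2^{d-1}$ edges involve at most $3\cdot2^{d-1}$ points. Let $F$ fit these points. For each endpoint $p$, choose $u\in p$ and project $\nabla F(u)$ onto $H_p$. By Taylor's formula, the projection moves it by at most $2w(p)$. The resulting selection is 3-Lipschitz. Lemma 3, with $k=d-1$, now gives a $C$-Lipschitz selection $g$ on all pairs.

For each $u$, let $p_u$ minimize $w$ among the pairs containing $u$, and set $G(u)=g(p_u)$. For $p=\{u,u'\}$ we have $\varrho(p_u,p)\le2w(p)$, so $|G(u)-g(p)|\le Cw(p)$. It follows that
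$$|G(u)-G(u')|\le Cw(p),\qquad|y(u')-y(u)-\langle G(u),u'-u\rangle|\le C(|p|^2+\sigma).\tag{5}$$

Take a maximal $\sqrt\sigma$-separated set of abscissae. On it, the right-hand sides in (5) are at most $C|p|$ and $C|p|^2$. These are the hypotheses of Whitney's extension theorem [20]. It provides $F$ with $\|\nabla^2F\|\le C$ and with $F=y$ and $\nabla F=G$ on this finite set. Any other abscissa $u'$ is within $\sqrt\sigma$ of the set, so (5) and Taylor's formula give $|F(u')-y(u')|\le C\sigma$. ∎

The sharpness of the number is also known [5, 18]. Here is a short construction.

**Proposition 2.** $m(d,2)=3\cdot2^{d-1}$.

*Proof.* Proposition 1 gives the upper bound. For $d=1$, three noncollinear points give the lower bound. Let $d\ge2$.

We claim that for $2\le k\le d$ and $\beta\in(0,1)$, there is a set $E$ of $3\cdot2^{k-2}$ points in $B(0,\beta)\cap\operatorname{span}(e_1,\dots,e_k)$ with two properties:

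- (E1) If $F=0$ on $E$, then $|\partial_kF(0)|\le\beta\|\nabla^2F\|$.
- (E2) After any one point of $E$ is removed, the coordinate $u_k$ agrees on the remaining points with some $\psi$ supported in $B(0,\beta)$ with $\|\nabla^2\psi\|\le\beta$.

For $k=2$, take $E=\{ae_1,-ae_1,a^{3/2}e_2\}$ with $a$ small. Taylor's formula gives (E1) with the factor $\sqrt a$. Any two of these points satisfy $u_2=\ell(u_1)$, where $\ell$ is affine with coefficients at most $\sqrt a$. Multiplying $\ell$ by a cutoff $\chi$ at scale $\beta$ gives (E2).

To pass from $k$ to $k+1$, choose $\theta$, then $L$, then $\beta'$, each small enough given $\beta$ and the earlier choices. Let $E$ be the set for $(k,\beta')$, and let $R$ rotate $e_k$ toward $e_{k+1}$ by the angle $\theta$. Take $E'=E\cup(Le_1+RE)$. Applying (E1) to both copies gives
$$\sin\theta\,|\partial_{k+1}F(0)|\le(2\beta'+L)\|\nabla^2F\|,$$
which is (E1) for $E'$. For (E2), note that $u_{k+1}=0$ on the first copy and $u_{k+1}=u_k\tan\theta$ on the second. If the removed point is in the second copy, use $\sin\theta\cdot\psi(R^{-1}(u-Le_1))$. If it is in the first, use $\tan\theta\cdot(u_k\chi(u)-\psi(u))$. This proves the claim.

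Now take $k=d$. Put $y=0$ on $E$ and $y=u_d$ on $3e_1+E$. By (E1), any exact fit satisfies $1\le(3+2\beta)\|\nabla^2F\|$, so $\Lambda\ge1/5$. After one point is removed, either $\psi(\cdot-3e_1)$ or $u_d-\psi$ is an exact fit, so $\Lambda\le\beta$. Since $\beta$ is arbitrary, (2) fails with $3\cdot2^{d-1}-1$ points. ∎

From now on $m=m(d,r)$. We also need to control the lower derivatives.

**Lemma 4.** *Suppose that $\sigma\le s^r$, and that $r=2$ or $\sigma=0$. If every subset of $Z$ with at most $m$ points is fitted within $\sigma$ by a function with $\|F\|_s\le1$, then $Z$ is fitted within $\gamma\sigma$ by a function with $\|F\|_s\le\gamma$, where $\gamma=\gamma(d,r)$.*

*Proof.* Rescale so that $s=1$. Let $X$ be the set of abscissae and let $R=R(d,r)$ be large. Choose a maximal 1-separated subset $X'$ of $\{u:1\le\operatorname{dist}(u,X)\le R\}$. Add the points $(u,0)$, $u\in X'$, to the data.

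Any $m$ points of the enlarged set are fitted within $\sigma$ with $\|\nabla^rF\|\le C$: fit the original points, then correct the values on $X'$ with bumps of radius $1/2$. By Proposition 1 or (2), some $F$ with $\|\nabla^rF\|\le C$ fits the whole enlarged set within $C\sigma$. In particular, $|F|\le C$ on $X\cup X'$.

Fix $x\in X$. The set $(X\cup X')\cap B(x,R)$ is 2-dense in $B(x,R)$. By Markov's inequality for polynomials and the choice of $R$, the maximum modulus on this ball of a polynomial of degree less than $r$ is at most twice its maximum modulus on this set. Apply this to the Taylor polynomial of $F$ at $x$. It follows that all derivatives of $F$ up to order $r$ are bounded by $C$ on $B(X,1)$.

Finally, multiply $F$ by a cutoff with bounded derivatives that equals 1 on $X$ and is supported in $B(X,1)$. ∎

### A.3 Two Lemmas for the Lower Bounds

The first lemma concerns a vector that can be made admissible by changing any one coordinate. It shows that, to functions of $m-1$ coordinates, this vector looks like a signed mixture of admissible vectors.

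**Lemma 5.** *Let $\Lambda$ be a seminorm on $\mathbb R^m$ and let $y^*\in\mathbb R^m$. Suppose that for each $i$ there is $t_i$ with $\Lambda(y^*+t_ie_i)\le1$. Then there are finitely many vectors $y^l$ with $\Lambda(y^l)\le2$, and real numbers $a_l$, such that*
$$\varphi(y^*)=\sum_la_l\,\varphi(y^l)$$
*for every function $\varphi$ that depends on at most $m-1$ coordinates.*

*Proof.* Fix an integer $L\ge m(1+\Lambda(y^*))$. For $k\in\{0,1,2,\dots\}^m$, let $|k|=\sum_ik_i$ and
$$y(k)=y^*+\frac1L\sum_ik_it_ie_i.$$
Since $\varphi$ ignores one coordinate, its mixed difference in all $m$ coordinates vanishes. That is,
$$\varphi(y(k))=-\sum_{b\in\{0,1\}^m,\ b\ne0}(-1)^{|b|}\varphi(y(k+b)).$$
Start from $k=0$ and apply this identity repeatedly to every term with $|k|<L$. The process ends with a finite combination of terms with $L\le|k|<L+m$, whose coefficients do not depend on $\varphi$. For these $k$,
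$$y(k)=\sum_i\frac{k_i}L(y^*+t_ie_i)-\Big(\frac{|k|}L-1\Big)y^*.$$
Hence $\Lambda(y(k))\le1+m(1+\Lambda(y^*))/L\le2$. ∎

**Lemma 6.** *Let $k\ge2$. For each of $n$ cells $c$, suppose that finitely many probability measures $\mu_{c,l}$ satisfy*
$$\mu_{c,0}^{\otimes(k-1)}=\sum_{l\ge1}a_l\,\mu_{c,l}^{\otimes(k-1)}.\tag{6}$$
*Let $W=\sum_l a_l^+$. Given $w\in(0,1]$ and a probability measure $P_*$, put*
$$P_\xi=(1-w)P_*+\frac wn\sum_c\mu_{c,\xi_c}.$$
*Call a cell bad if $\xi_c=0$. If $n\ge n_0(W)$ and $N\le n^{1-1/k}/(4w)$, then no test distinguishes "no bad cell" from "at least $n/(2W)$ bad cells" with both errors at most $1/3$.*

*Proof.* Comparing total masses in (6) gives $W=1+\sum_la_l^-$. Draw the $\xi_c$ independently. Under the first prior, $\xi_c=l$ with probability $a_l^+/W$. Under the second, $\xi_c=l$ with probability $a_l^-/W$, and $\xi_c=0$ with probability $1/W$. The first prior produces no bad cell. The second produces at least $n/(2W)$ bad cells with probability tending to one.

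Reveal the mixture component from which each observation is drawn. These labels do not depend on $\xi$. Given the labels, distinct cells produce independent observations. By (6) and its marginals, a cell with at most $k-1$ observations produces the same law under both priors. The total variation distance between the two laws of the sample is therefore at most
$$n\binom Nk\Big(\frac wn\Big)^k\le\frac{4^{-k}}{k!}\le\frac1{32}.$$
The two errors of any test thus sum to at least $31/32-o(1)$. ∎

## Appendix B: Main Proofs

### B.1 Proof of the Upper Bound in Theorems 1 and 4

We take $\epsilon_1$ small enough that $\tau\le\eta$.

*The null hypothesis.* Suppose that the sample lies in $B(S,\tau)$ with $S\in\mathcal S(\kappa)$. Let $S_0$ be a frame within Hausdorff distance $\eta$ of $S$. It survives Step 1.

In chart $j$, the surface $S$ passes within $C_0t^2+\eta$ of the points $0,te_1,\dots,te_d$. For a small fixed $t$ and small $\eta$, Lemma 1 shows that $S\cap Q^j_{6\rho}$ is the graph of a function $\phi$. By (3), $|\phi-\phi_j|\le2\eta=2s^r$ on $\{|u|<5\rho\}$. Also, $\|\nabla^r(\phi-\phi_j)\|\le2C_0$. The interpolation inequality on balls of radius $s$ gives
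$$|\nabla^i(\phi-\phi_j)|\le Cs^{r-i}\quad\text{on }\{|u|<4\rho\},\qquad 0\le i\le r.$$
Multiply by a cutoff equal to 1 on $\{|u|\le3\rho\}$. By (3), the coordinates of the resulting function fit the $Z_{j,l}$ within $2\tau$. Hence $\Gamma(Z_{j,l})\le A_0$, where $A_0$ does not depend on $\eta$. For any $A\ge A_0$, the frame survives Step 2.

*The constants.* Fix $A\ge A_0$ and let $M=2\gamma A$, with $\gamma$ from Lemma 4. Then fix $\eta$ and $\kappa_1$ as in Lemma 2. Put
$$\mathcal F=\{F:\|F\|_s\le M\},\qquad\epsilon'=\frac{\epsilon}{2^{J_0}\sqrt D},\qquad\beta=\frac\alpha{2J_0D}.$$
Take $C_1$ large enough that $M\tau\le\epsilon'/2$.

*The alternative.* Let $P$ satisfy $H_1$. The number of frames is now a constant. It thus suffices to show that a given frame $S_0$ survives with probability below any prescribed constant, once $C_1$ is large and $\epsilon_1$ is small.

If $P(B(S_0,2\eta))\le1-\alpha/2$, the frame survives with probability at most $e^{-N\alpha/2}$. Otherwise, there is a pair $(j,l)$ such that, with $y=v_l-\phi_{j,l}(u)$,
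$$P\big(z\in Q^j_{3\rho},\ |y-F(u)|>\epsilon'\big)\ge\beta\quad\text{for all }F\in\mathcal F.\tag{7}$$
Indeed, if (7) failed for every pair, Lemma 2 would patch the corresponding functions into a surface $S\in\mathcal S(\kappa_1)$ with $P(B(S,\epsilon))>1-\alpha$.

By the entropy bound of [15], $\mathcal F$ contains an $\epsilon'/2$-net for the supremum norm on $\{|u|\le3\rho\}$ with at most $e^n$ elements, where $n=C\epsilon^{-d/r}$.

Consider an auxiliary Poisson sample from $P$ with mean size $N_0=16n/\beta$. By (7), a given element of the net misses at least $8n$ points of $Z_{j,l}$ by more than $\epsilon'$, except with probability $e^{-2n}$. So with probability at least $1-e^{-n}$, every $F\in\mathcal F$ misses at least $8n$ points by more than $\epsilon'/2$.

On this event, remove from $Z_{j,l}$ a maximal family of disjoint subsets of size at most $m$ and affinity zero. By Lemma 4, the remaining points are fitted within $M\tau\le\epsilon'/2$ by some $F\in\mathcal F$. The family therefore has at least $8n/m$ members.

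Let $N=\lceil C_2\alpha^{-1}n^{1-1/m}\rceil$. Retain each auxiliary point independently with probability
$$q=\frac N{2N_0}\ge\frac{C_2\,n^{-1/m}}{64J_0D}.$$
For small $\epsilon$ we have $q\le1$. The members of the family are retained in full independently, each with probability at least $q^m$. If one of them is, the frame is discarded.

The retained points form a Poisson sample of mean size $N/2$. It can be coupled to lie inside an i.i.d. sample of size $N$, except with probability $e^{-N/6}$. Hence the frame survives $N$ observations with probability at most
$$e^{-n}+\exp(-8nq^m/m)+e^{-N/6}.$$
The middle term is small when $C_2$ is large, and the other two are small when $\epsilon$ is small. ∎

### B.2 Proof of the Lower Bound in Theorems 1 and 4

Here $\rho$, $C_0$ and $\lambda$ refer to Lemma 1 for the class $\mathcal S(\kappa')$.

*An obstruction.* Inequality (2) holds for $m$ and fails for $m-1$, and $m\ge3$. So there are data sets of exactly $m$ points, with distinct abscissae, on which $\Lambda$ exceeds its values on proper subsets by an arbitrarily large factor. After scaling the ordinates, we get points $(u_i,y_i^*)$, $i\le m$, with $\Lambda>C_0$ on the whole set and $\Lambda<1$ on every proper subset.

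With the $u_i$ fixed, $\Lambda$ is a seminorm in $y\in\mathbb R^m$. By continuity, there is $\sigma>0$ such that
$$\Lambda(y)>C_0\quad\text{whenever }\max_i|y_i-y_i^*|\le3\sigma.\tag{8}$$

Evaluating at $u_i$ a function that fits the other $m-1$ points verifies the hypothesis of Lemma 5. Let $y^l$ and $a_l$, $l\ge1$, be given by that lemma, and put $y^0=y^*$.

For $l\ge1$, fit $y^l$ exactly by $F_l$ with $\|\nabla^rF_l\|\le3$. Multiply $F_l$ by a cutoff at a large scale $R$. This gives exact fits $f_l$, supported in $B(0,R)$, with
$$\|\nabla^jf_l\|\le C(d,r)R^{r-j},\qquad 0\le j\le r.$$
Choose affinely independent points $p_0,\dots,p_d$ with $R<|p_i|<2R$. None of these objects depends on $\epsilon$ or $\alpha$.

*The distributions.* Fix a smooth, closed, connected hypersurface $S_*$ of $\mathbb R^{d+1}\subset\mathbb R^D$ that coincides with $\{v=0\}$ in $Q_3$. Let $h=(\epsilon/\sigma)^{1/r}$. The cells are $n\asymp h^{-d}$ disjoint balls $B(c,3Rh)$ in the unit ball of $\mathbb R^d$. Put
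$$T_c(u,y)=(c+hu,\ h^ry\,e_1).$$
Let $\mu_{c,l}$ be uniform on the $m+d+1$ points $T_c(u_i,y^l_i)$ and $T_c(p_i,0)$. Each term in the expansion of $\mu_{c,l}^{\otimes(m-1)}$ involves at most $m-1$ coordinates of $y^l$. So Lemma 5 gives (6) with $k=m$. Let $P_*$ be a point mass on $S_*\setminus Q_3$.

*No bad cell implies $H_0$.* Let $\chi$ be a cutoff in the unit ball with $\chi(0)=1$, and set
$$f(u)=\sum_ch^rf_{\xi_c}\Big(\frac{u-c}h\Big),\qquad\Phi(u,v)=(u,\ v+\chi(v)f(u)e_1).$$
Then $P_\xi$ is supported on $\Phi(S_*)$, and $\|\nabla^jf\|\le C(d,r)(Rh)^{r-j}$. For small $h$, Lemma 1(c) gives $\Phi(S_*)\in\mathcal S(\kappa_0)$, where $\kappa_0$ depends only on $d,D,r$.

*Many bad cells imply $H_1$.* Suppose that $S\in\mathcal S(\kappa')$ passes within $\epsilon$ of all the atoms of a bad cell. Since $\epsilon/h\to0$, Lemma 1(b) applies to the atoms $T_c(p_i,0)$. So near $(c,0)$, the surface is the graph of a function $\phi$. The function
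$$F(u)=h^{-r}\langle\phi(c+hu),e_1\rangle$$
has $\|\nabla^rF\|\le C_0$. By (3), it fits $y^*$ within $2\sigma$. This contradicts (8).

Every such surface thus misses an atom in each bad cell. With at least $n/(2W)$ bad cells, it misses mass at least $w\alpha_0$, where $\alpha_0=1/(2W(m+d+1))$. For $\alpha\le\alpha_0$, take $w=\alpha/\alpha_0$. Lemma 6 gives
$$N^*\ge\frac{n^{1-1/m}}{4w}\asymp\alpha^{-1}\epsilon^{-\frac dr(1-\frac1m)}.$$

For the last assertion, let every cell be bad. Any $(m-1)$-tuple from the support has positive probability under the second prior of Lemma 6. For $N=m-1$ the two laws of the sample coincide. So the tuple also has positive probability under the first prior, and hence lies on a surface in $\mathcal S(\kappa_0)$. ∎

## Appendix C: Proofs for the Remaining Results

### C.1 Proof of Corollary 1

The inequality $\hat\tau\le\tau(P)$ holds almost surely. Since $\tau_\alpha(P)\le3\kappa$, we can set $\epsilon=c\,\tau_\alpha(P)\le\epsilon_1$ with a constant $c<1$. If $\epsilon\le C\tau_N$, there is nothing to prove. Otherwise $P$ satisfies $H_1$, and Theorem 1(i) applies with $\tau=\epsilon/C_1$. With probability at least $2/3$ the test rejects, which forces $\hat\tau\ge\epsilon/C_1$.

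Conversely, suppose that an estimator $\tilde\tau$ has the property with a sequence that is $o(\tau_N)$. Then rejecting when $\tilde\tau>0$ distinguishes the distributions of Appendix B.2 for some $\epsilon=o(\tau_N)$. This contradicts the bound proved there. ∎

### C.2 Proof of Theorem 2

We modify Appendix B.2, where now $r=2$ and $\tau=\sigma h^2/\Theta$. Replace each atom $(u_0,v_0)$ by the uniform distribution on the box
$$\{|u-u_0|\le bh,\ |v-v_0|\le\tau/2\},$$
where $b$ is a small constant. Identity (6) still holds. When no cell is bad we have $\|\nabla f\|\le CRh$, so for small $b$ all boxes lie in the tube $B(\Phi(S_*),\tau)$.

Suppose that $S\in\mathcal S(\kappa')$ passes within $\epsilon$ of some point in each box of a bad cell. For $b<\lambda/2$, Lemma 1(b) applies, and we define $F$ as before. Then $\|\nabla^2F\|\le C_0$, and $|F|\le3\sigma$ at points within $b$ of the $p_i$. So $|\nabla F|\le C$ on $B(0,3R)$, with $C$ independent of $h$ and of small $b$. Consequently
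$$|F(u_i)-y_i^*|\le2\sigma+\sigma/2+Cb\le3\sigma,$$
contradicting (8). Every surface therefore misses a whole box in each bad cell.

It remains to make the null distributions nearly uniform. For $l\ge1$, let $V_{c,l}$ be the part of the tube in $\{|u-c|\le3Rh,\ |v|\le1\}$ when $\xi_c=l$. Since $\tau=o(h)$, this set does not depend on the other cells. The part $V_*$ of the tube outside these cylinders does not depend on $\xi$.

The slopes are $O(h)$, so $V_{c,l}$ has volume $(1+o(1))V$, where $V$ is the volume for $f=0$. Take $P_*$ uniform on $V_*$ and $w=nV/(nV+\operatorname{vol}V_*)$. This weight is bounded below.

Let $U_{c,l}$ be uniform on $V_{c,l}$. The density of $\mu_{c,l}$ with respect to $U_{c,l}$ is at most a constant $M\ge1$. Consider
$$\mu_{c,l,t}=(1-t)U_{c,l}+t\mu_{c,l}.$$
Its $(m-1)$-fold tensor power is a polynomial in $t$ of degree at most $m-1$. By Lagrange interpolation, the value at $t=1$ is a fixed linear combination of the values at $m$ fixed points of $[0,\zeta/(2M)]$.

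Substitute these combinations into the right-hand side of (6). The new coefficients do not depend on $h$. For small $h$, every resulting $P_\xi$ without a bad cell has density in $[1-\zeta,1+\zeta]$ with respect to the uniform distribution on its tube. Lemma 6 concludes the proof. ∎

### C.3 Proof of Theorem 3

Let $h=\sqrt\delta$. Regard the first two coordinates of $u$ as a complex number. Embed $\mathbb C$ in the $v$-space with its real axis orthogonal to the space $\mathbb R^{d+1}$ that contains $S_*$. Put $T_c(u,y)=(c+hu,h^2y)$, with cells as in Appendix B.2.

*The configuration.* We choose $R$ large in terms of $k$, and then an integer $L$ large. Each cell contains the images under $T_c$ of two kinds of points.

- The *anchors* $(p_i,\pm1)$, where $p_0,\dots,p_{2d}$ are in general position and $2R<|p_i|<3R$.
- The *ring points* $(Re^{i\theta},\pm e^{i\theta/2})$, at $kL$ equally spaced angles $\theta$.

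Split the circle into $k$ equal arcs. For $I\subset\{1,\dots,k\}$, let $\nu_I$ be the counting measure on the anchors and on the ring points over the arcs in $I$. A tuple of $k-1$ points omits some arc, so
$$\sum_I(-1)^{\#I}\nu_I^{\otimes(k-1)}=0.$$
After normalization this is an identity of the form (6). A cell is bad when all its arcs are present. We take $w=1$.

*No bad cell.* For each arc, choose a smooth real function $\psi$ supported in $B(0,2R)$. Require it to equal a continuous branch of $\theta/2$ on the circle outside the middle half of that arc. Taking $\psi$ to be a fixed function of $u/R$, we get $\|\nabla^2e^{i\psi}\|\le1$ for large $R$. If that arc is absent, the graphs of $\pm e^{i\psi}$ contain all the points of the cell.

Start from the two translates of $S_*$ by $\pm h^2$ along the real axis, and insert the rescaled graphs in each cell. By Lemma 1(c), both surfaces belong to $\mathcal S(\kappa_0)$. Near the cells, they have slopes $O(h)$ and vertical gap $2h^2$. Elsewhere, they lie in parallel hyperplanes at distance $2h^2$. So they are at distance at least $\delta$ from each other.

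*A bad cell.* Suppose that $S_1\cup S_2$ passes within $\delta/10$ of all its points. One surface, say $S_1$, passes that close to $d+1$ of the anchors $(p_i,1)$. By Lemma 1, it is locally the graph of some $\phi$. The function $F=h^{-2}\phi(c+h\,\cdot)$ has bounded second derivatives and is bounded at $d+1$ affinely independent points. It is therefore Lipschitz on $B(0,3R)$, with a constant independent of $h$ and $L$.

By (3), a graph can pass within $\delta/10$ of at most one of the two points above an abscissa. So $S_2$ passes near an anchor above every $p_i$, and it is locally a graph too. Each surface therefore passes near exactly one of the two points at each angle. This means that $F(Re^{i\theta})$ is within $1/5$ of $e^{i\theta/2}$ or of $-e^{i\theta/2}$. For large $L$, the sign is the same at consecutive angles. This is impossible, because $e^{i\theta/2}$ changes sign after a full turn.

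Any two surfaces thus miss an atom in every bad cell, and the number of atoms per cell does not depend on $\delta$. Lemma 6, with $n\asymp\delta^{-d/2}$, gives the result. ∎
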